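# Exact Error Exponents for Screening Conditionally Transelliptical Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a partial correlation graph can be screened without independent observations. Each observation is transelliptical given the past, with a fixed correlation matrix and fixed but unknown medians. We assume neither mixing nor stationarity. Edge correlations are at least $\rho_n=C_1n^{-\kappa}$ in absolute value, where $0<\kappa<1/2$, the other correlations are $o(\rho_n)$, and $\log p=o(n\rho_n^2)$. We find the minimax trade-off between the error exponents for losing a true edge and admitting a false one. Compared with sign correlations at known medians, the exponents are divided by exactly $3/2$. If only the scales of the latent variables respond to the past, there is no loss. For procedures that are unchanged when time is reversed, the factor is exactly $3$ in both models. Thresholding Kendall's tau can lose an edge of correlation $1/2$ with probability tending to one. The lower bounds and this example use nonstationary volatilities with a very wide range.

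*Some key words:* Error Exponent; Kendall's tau; Minimax Lower Bound; Partial Correlation; Time Reversal; Volatility

## 1 Introduction

Let $X_1,\dots,X_n$ be $p$-dimensional observations recorded in time order. In the transelliptical graphical model of Liu et al. (2012), each observation is a coordinatewise increasing transformation of an elliptical vector with correlation matrix $\Sigma=(\rho_{jk})$. The edge set $\mathcal E$ consists of the pairs $j<k$ with $(\Sigma^{-1})_{jk}\ne0$. A screening procedure returns a set $\widehat{\mathcal E}$ that should contain $\mathcal E$ and little else.

For independent data, unknown marginal transformations often cost little or nothing (Klaassen and Wellner, 1997; Barber and Kolar, 2018). Work on rank correlation and screening for time series generally assumes mixing or a related form of weak dependence (Dehling et al., 2017; Han, 2018; Yousuf, 2018). Some restriction is needed, since Kendall's tau between independent random walks has a nondegenerate limit (Xie and Zhu, 2026). Sign methods require only a constant conditional median (Coudin and Dufour, 2009). When that median is unknown, Campbell and Dufour (1997) use its least favourable value in a confidence interval. We know of no earlier determination of what an unknown median must cost under such dependence.

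Xie et al. (2022) extended the graphical sure screening (GRASS) method of Luo et al. (2014) to transelliptical data by thresholding a transform of Kendall's tau. Suppose that edge correlations are at least $C_1n^{-\kappa}$ in absolute value, and that $\log p\asymp n^\xi$ with $\xi<1-2\kappa$. Their procedure then loses an edge with probability at most $C_4\exp(-C_5n^{1-2\kappa})$. They also study false positives when the remaining correlations are small.

Their theory assumes independent observations, but their application is to daily stock returns, whose scale depends on the past. We ask how far the guarantees extend if the data are only transelliptical *given the past*, with constant medians. The order $n^{1-2\kappa}$ of the exponent survives, although Kendall's tau must be replaced. When false edges are also controlled exponentially, we find the best constants exactly. They are those of sign correlations at known medians, with $n$ replaced by $n/\nu$ for the factor $\nu$ in Table 1.

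**Table 1.** The factor $\nu$ in Theorem 2. A reversible procedure treats a sample and its time reversal alike.

| | All procedures | Reversible procedures |
|---|---|---|
| Arbitrary conditional margins with constant medians, $\mathcal M$ | $3/2$ | $3$ |
| Arbitrary conditional latent scales, $\mathcal M_{\rm vol}$ | $1$ | $3$ |

Every method that ignores the order of the observations is reversible. Such methods therefore need two or three times as much data to match the optimal exponents.

Section 2 defines the models. Section 3 gives the procedures and the main results. Section 4 describes the processes behind the lower bounds and the failure of Kendall's tau, and Section 5 discusses limitations.

## 2 Preliminaries

**Definition 1.** We write $Z\sim\mathrm{EC}_p(0,\Sigma,r)$ if $Z$ has the law of $r\Sigma^{1/2}W$, where $W$ is uniform on the unit sphere and $r>0$ is independent of $W$. Throughout, $p\ge2$ and $\Sigma$ is positive definite with unit diagonal.

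**Definition 2.** The law of $(X_1,\dots,X_n)$ belongs to the *conditionally transelliptical model* $\mathcal M$ if, for some filtration $(\mathcal F_t)$,
$$X_{tj}=g_{tj}(Z_{tj}),\qquad g_{tj}(0)=m_j .$$
Here $Z_t\sim\mathrm{EC}_p(0,\Sigma,r)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The functions $g_{tj}$ are $\mathcal F_{t-1}$-measurable, continuous and strictly increasing, and the medians $m_j$ are nonrandom. The law belongs to the *volatility model* $\mathcal M_{\rm vol}$ if also $g_{tj}(z)=g_j(\sigma_{tj}z)$, with $g_j$ nonrandom and $\sigma_{tj}>0$ measurable with respect to $\mathcal F_{t-1}$.

Taking $\sigma_{tj}=1$ gives independent transelliptical observations. Taking $g_j$ linear and $Z_t$ Gaussian gives the constant conditional correlation model of Bollerslev (1990), with unrestricted volatilities.

**Remark 1.** The condition on the medians cannot simply be dropped. Without it we could take $X_{tj}=\zeta_{tj}+\delta Z_{tj}$, with independent uniform variables $\zeta_{tj}$ drawn in advance. As $\delta\to0$, the data carry no information about $\Sigma$.

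Put $\tau_{jk}=(2/\pi)\arcsin\rho_{jk}$, so that $(2/\pi)|\rho_{jk}|\le|\tau_{jk}|\le|\rho_{jk}|$. The identity in the next lemma is classical.

**Lemma 1.** *Let $Z\sim\mathrm{EC}_p(0,\Sigma,r)$ and $j\ne k$. Then $\mathbb E\,\mathrm{sign}(Z_jZ_k)=\tau_{jk}$. If $F$ is the event that $Z_j$ lies strictly between $0$ and a given $z\in[-\infty,\infty]$, then*
$$|\mathbb E\{\mathrm{sign}(Z_k)1_F\}|\le|\tau_{jk}|\Pr(F).$$

## 3 Screening without Independence

### 3.1 Proposed Approach

Fix $j<k$ and an integer $h\ge1$, and write $x_t=X_{tj}$ and $y_t=X_{tk}$. Almost surely, neither column has ties. For cut points $a,b$ that are not data values, let
$$u_t=\mathrm{sign}(x_t-a),\qquad v_t=\mathrm{sign}(y_t-b),$$
$$U(a)=\sum_tu_t,\qquad V(b)=\sum_tv_t,\qquad S(a,b)=\sum_tu_tv_t .$$
Call $(a,b)$ *admissible* if $|U(a)|\le h$ and $|V(b)|\le h$.

If the medians were known, we would estimate $\tau_{jk}$ by $S(m_j,m_k)/n$. The medial correlation of Blomqvist (1950) instead cuts each column just above its $\lfloor n/2\rfloor$th smallest value. We denote it by $\widehat T^{(3)}_{jk}$.

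Our other two estimators use the fact that a data value can serve as a threshold for the observations that follow it. For $1\le s\le s'\le n$, define the *strip*
$$I(a;s,s')=\{t>s':x_t\text{ lies strictly between }a\text{ and }x_s\}.$$
Define $J(b;s,s')$ in the same way from the $y_t$. Let $D(a,b)$ be the largest of the numbers
$$\Big|\sum_{t\in I(a;s,s')}v_t\Big|,\qquad\Big|\sum_{t\in J(b;s,s')}u_t\Big|,$$
taken over strips with at most $3h$ elements.

Call $s'>s$ a *partner* of $s$ if $x_{s'}$ and $x_s$ lie on opposite sides of $a$ and $|I(a;s',s')|\le2h$. For each $s$ with $|I(a;s,s)|\le h$, count the elements of $I(a;s,s)$ that precede the first partner of $s$, counting all of them if there is no partner. Let $G(a)$ be the largest such count. Finally, set
$$R_{3/2}(a,b)=\tfrac12|U(a)|+\tfrac12|V(b)|+6D(a,b)+2,$$
$$R_1(a,b)=8D(a,b)+4G(a)+2 .$$

**Lemma 2.** *For any data without ties, any admissible $(a,b)$ and $(\tilde a,\tilde b)$, and $\nu\in\{1,3/2\}$,*
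$$|S(a,b)-S(\tilde a,\tilde b)|\le R_\nu(a,b)+R_\nu(\tilde a,\tilde b).$$

For $\nu\in\{1,3/2\}$ we define
$$\widehat T^{(\nu)}_{jk}=\frac1n\min_{(a,b)\text{ admissible}}\{S(a,b)+R_\nu(a,b)\}.$$
By Lemma 2,
$$|n\widehat T^{(\nu)}_{jk}-S(a,b)|\le R_\nu(a,b)\quad\text{for every admissible }(a,b).\tag{3.1}$$
For $\nu\in\{1,3/2,3\}$, the estimated edge set is
$$\widehat{\mathcal E}^{(\nu)}_\gamma=\{(j,k):j<k,\ |\widehat T^{(\nu)}_{jk}|>\gamma\}.$$
All three procedures use only ranks. Direct computation takes $O(h^2n^2)$ operations per pair, so the cost remains quadratic in $p$.

### 3.2 Theoretical Properties

We begin with a finite-sample bound. All proofs appear in the Appendix.

**Theorem 1.** *Let $\nu\in\{3/2,3\}$ and let the law belong to $\mathcal M$, or let $\nu=1$ and let the law belong to $\mathcal M_{\rm vol}$. Write $\tau=\tau_{jk}$. For $\delta>0$ and $1\le\lambda\le h$,*
$$\Pr\Big(|\widehat T^{(\nu)}_{jk}-\tau|>\delta+\frac{24|\tau|h+12\lambda+2}{n}\Big)\le8\exp\Big\{\frac{-n\delta^2}{2\nu(1+|\tau|)+3\delta}\Big\}+4e^{-h^2/(2n)}+6n^2e^{-\lambda^2/(6h)}.$$

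The known-median statistic $S(m_j,m_k)/n$ satisfies this bound with $\nu=1$ throughout $\mathcal M$. For comparison, the inequality that Xie et al. (2022) use for Kendall's tau under independence corresponds to $\nu=2$.

From now on, $\rho_n=C_1n^{-\kappa}$ with $C_1>0$ and $0<\kappa<1/2$, and $h=\lceil n\rho_n\rceil$.

**Assumption 1.** $|\rho_{jk}|\ge\rho_n$ for every $(j,k)\in\mathcal E$.

**Corollary 1.** *Let $\nu$ and the model be as in Theorem 1. Suppose that Assumption 1 holds and $\log p=o(n\rho_n^2)$, and take $\gamma=\rho_n/\pi$. For a constant $c>0$ and all large $n$, with probability at least $1-\exp(-cn\rho_n^2)$, the graph $\widehat{\mathcal E}^{(\nu)}_\gamma$ contains $\mathcal E$ and has maximum degree at most $4\pi^2\Lambda_{\max}(\Sigma)/\rho_n^2$.*

Here $\Lambda_{\max}$ denotes the largest eigenvalue. Thus the sure screening and size guarantees of Xie et al. (2022) can be obtained without independence. To control false edges, we fix a nonnegative sequence $\epsilon_n\to0$ and use a weaker form of their third assumption.

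**Assumption 2.** $|\rho_{jk}|\le\epsilon_n\rho_n$ for every $j<k$ with $(j,k)\notin\mathcal E$.

A *procedure* is any measurable, possibly randomized, map from the data to an edge set. It need not use ranks or treat pairs separately. It is *reversible* if, for every input, reversing the order of the observations leaves its output law unchanged. A sequence of procedures *attains* $(\alpha,\beta)$ in a model if, for all large $n$,
$$\Pr(\widehat{\mathcal E}\not\subseteq\mathcal E)\le e^{-\alpha n\rho_n^2},\qquad\Pr(\mathcal E\not\subseteq\widehat{\mathcal E})\le e^{-\beta n\rho_n^2}\tag{3.2}$$
under every law in the model that satisfies Assumptions 1 and 2.

**Theorem 2.** *Suppose that $\log p=o(n\rho_n^2)$, and let $\alpha,\beta>0$. Choose a model and a class of procedures from Table 1, and let $\nu$ be the corresponding entry.*

*(i) If $\sqrt\alpha+\sqrt\beta<\pi^{-1}\sqrt{2/\nu}$, then $\widehat{\mathcal E}^{(\nu)}_\gamma$, which belongs to the class, attains $(\alpha,\beta)$ with*
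$$\gamma=\frac{2\rho_n}{\pi}\cdot\frac{\sqrt\alpha}{\sqrt\alpha+\sqrt\beta}.$$

*(ii) If $\sqrt\alpha+\sqrt\beta>\pi^{-1}\sqrt{2/\nu}$, then for all large $n$, every procedure in the class violates (3.2) under some law in the model. This law can be chosen with Gaussian $Z_t$, and with $\Sigma$ equal to the identity except possibly for $\rho_{12}=\rho_n$.*

In particular, the minimax value of $\Pr(\widehat{\mathcal E}\ne\mathcal E)$ is
$$\exp\Big\{-\frac{(1+o(1))\,C_1^2\,n^{1-2\kappa}}{2\pi^2\nu}\Big\}.$$
Since $p^2=\exp\{o(n\rho_n^2)\}$, the theorem also holds with the expected false positive rate in place of the first probability in (3.2).

At the boundary $\xi=1-2\kappa$, the two models differ in the sample size needed for consistency.

**Corollary 2.** *Suppose that $n\rho_n^2/\log p\to c\in(0,\infty)$. Consider laws that satisfy Assumptions 1 and 2 and $\Lambda_{\max}(\Sigma)\le2n^{C}$, for a fixed $C\ge0$.*

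*(i) Let $\nu$ and the model be as in Theorem 1. If $c>\nu(3+2\sqrt2)\pi^2/2$, then $\Pr(\widehat{\mathcal E}^{(\nu)}_\gamma=\mathcal E)\to1$ uniformly, for a suitable $\gamma$.*

*(ii) If $c<3\pi^2$, then for every sequence of procedures, the infimum of $\Pr(\widehat{\mathcal E}=\mathcal E)$ over these laws in $\mathcal M$ tends to zero.*

So $c=2.92\pi^2$ suffices for exact recovery in $\mathcal M_{\rm vol}$, but not in $\mathcal M$.

### 3.3 A Closer Look at the Three Constants

Write $S,U,V$ for the sums at the true medians. When $\tau$ is small, they are nearly uncorrelated and each has variance close to $n$. Up to smaller terms, the error of $n\widehat T^{(\nu)}_{jk}$ is at most
$$|S-n\tau|+\omega|U|+\omega|V|,\qquad\nu=1+2\omega^2,$$
where $\omega$ is $0$, $1/2$ or $1$.

Moving a cut point changes the signs of a few observations. The process can select those observations after seeing them, so that every change moves $S$ in the same direction. This gives $\omega=1$. The selection leaves a trace in the time order, which $D$ detects, and this reduces $\omega$ to $1/2$. The symmetry of the volatility model, measured by $G$, removes the rest. Theorem 2(ii) shows that no further improvement is possible.

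## 4 Least Favourable Processes

### 4.1 Data Generation

Let $Z_t\sim N(0,\Sigma)$ be independent, and put $N=2^{n+1}$. A *scheme* chooses levels $w^+_{tj},w^-_{tj}\in\{1,\dots,N\}$ before $Z_t$ is drawn, using earlier signs and auxiliary randomness. It outputs
$$K_{tj}=w^+_{tj}\ \text{ if }Z_{tj}>0,\qquad K_{tj}=-w^-_{tj}\ \text{ if }Z_{tj}<0 .$$
The entries of each column must be distinct. The scheme is *symmetric* if $w^+=w^-$. Lemma 3 in the Appendix turns schemes into laws in $\mathcal M$, and symmetric schemes into laws in $\mathcal M_{\rm vol}$.

We use the bisection sequence
$$w_1=2^n,\qquad w_{t+1}=w_t+d_t2^{n-t},\tag{4.1}$$
where $d_t\in\{-1,1\}$ is chosen after observation $t$. It satisfies $\mathrm{sign}(w_{t'}-w_t)=d_t$ for all $t'>t$. This device is familiar from online learning and adversarial sampling (Rakhlin et al., 2015; Ben-Eliezer and Yogev, 2020).

Each scheme below has two columns and labels every entry low, middle or high: L, M or H. Let $\Pi$ be the following rule for converting labels into ranks within a column. Every L is below every M, and every M is below every H. The L entries increase with time, the M entries decrease, and the H entries increase.

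***Scheme A.*** Positive entries are labelled H. Negative entries are labelled L or M, after both current signs have been seen. Each column uses (4.1) for $w^+=w^-$, with $d_t=-1$ after an L and $d_t=1$ otherwise. All later negative entries then lie above a given L and below a given M, and all later positive entries lie above a given H. Hence the ranks follow $\Pi$.

***Scheme B.*** This is the mirror image of Scheme A. Negative entries are labelled L, and positive entries M or H. We take $d_t=-1$ after an H and $d_t=1$ otherwise. The ranks follow $\Pi$ once time is reversed.

***Scheme C.*** Before time $t$, toss one coin for both columns, with success probability $\eta$. Put $w^-_{tj}=n+1-t$, and label negative entries L. On success, put $w^+_{tj}=n+1-t$ and label positive entries M. Otherwise put $w^+_{tj}=n+t$ and label them H. The ranks follow $\Pi$. This scheme is not symmetric.

Let $\tau=(2/\pi)\arcsin\rho_n$, with $n$ large. Table 2 gives three pairs of laws for the two labels in a row. The law $P_0$ is used when $\rho_{12}=0$, and $P_1$ when $\rho_{12}=\rho_n$.

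**Table 2.** Four times the probability of each pair of labels. The pairs HM and MH do not occur.

| $\nu$ | Law | Scheme | HH | HL, LH (each) | LL | ML, LM (each) | MM |
|---|---|---|---|---|---|---|---|
| $1$ | $P_0$ | A | $1$ | $1$ | $1$ | $0$ | $0$ |
| $1$ | $P_1$ | A | $1+\tau$ | $1-\tau$ | $1+\tau$ | $0$ | $0$ |
| $3/2$ | $P_0$ | C | $1-\tau/3$ | $1-\tau/3$ | $1$ | $\tau/3$ | $\tau/3$ |
| $3/2$ | $P_1$ | A | $1+\tau$ | $1-\tau$ | $1$ | $\tau/3$ | $\tau/3$ |
| $3$ | $P_0$ | B | $1$ | $1-2\tau/3$ | $1$ | $2\tau/3$ | $0$ |
| $3$ | $P_1$ | A | $1+\tau$ | $1-\tau$ | $1-\tau/3$ | $2\tau/3$ | $0$ |

Scheme C produces its row of the table with $\eta=\tau/3$. In the rows for Scheme A, merging M with L gives the law of the two signs. In the row for Scheme B, merging M with H does so. These rows are produced by drawing the labels from their conditional law given the current signs. In every case the label pairs are independent over time.

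For each $\nu$, the laws $P_0$ and $P_1$ have the same support, on which $P_1/P_0=1+O(\tau)$. The squared differences between the tabulated entries sum to $4\tau^2$, $8\tau^2/3$ and $4\tau^2/3$, respectively. Differences occur only in cells of probability $1/4+O(\tau)$. Therefore
$$\chi^2:=\sum\frac{(P_1-P_0)^2}{P_0}=\frac{\tau^2}{\nu}+O(\tau^3).\tag{4.2}$$

### 4.2 Comparison to Transelliptical GRASS

Kendall's tau can fail even when all coordinates share one volatility. Each observation is then elliptical with correlation matrix $\Sigma$, both conditionally and unconditionally. Let $\widehat\tau_{12}$ be the sample Kendall's tau of the first two columns.

**Proposition 1.** *For each $n$ there are laws in $\mathcal M_{\rm vol}$ of the form $X_t=\sigma_tZ_t$, with scalar $\sigma_t$ and Gaussian $Z_t$, such that:*

*(i) the only edge is $(1,2)$ and $\rho_{12}=1/2$, but $\widehat\tau_{12}=O_P(n^{-1/2})$;*

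*(ii) there is no edge, but $\widehat\tau_{12}\to1/2$ in probability.*

Xie et al. (2022, Theorem 1) retain a pair when $|\sin(\pi\widehat\tau_{jk}/2)|>2\rho_n/3$. With probability tending to one, this rule loses the edge in (i) and reports a false edge in (ii).

## 5 Discussion

Transelliptical screening can dispense with independence when the conditional medians are constant. Under Assumptions 1 and 2 and $\log p=o(n\rho_n^2)$, the best error exponents are given by Table 1. A minimax procedure must use the direction of time.

The lower bounds are worst-case statements. Their volatilities depend on $n$ and span a doubly exponential range, so they do not show that Kendall's tau fails for a fixed stationary GARCH model. They concern the avoidance of false edges, and do not cover procedures that are only required to return a small set. Finally, when $\log p\asymp n\rho_n^2$, Corollary 2 places the constant for exact recovery in $\mathcal M$ between $3\pi^2$ and $4.38\pi^2$. We have not determined it.

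## A Appendix

### A.1 Proof of Lemma 1

By symmetry we may take $z>0$ and $\rho_{jk}\ge0$. Put $\phi=\arcsin\rho_{jk}$. The pair $(Z_j,Z_k)$ has the law of $r'(\cos\Theta,\sin(\Theta+\phi))$, where $\Theta$ is uniform on $(-\pi,\pi)$ and independent of $r'>0$.

Given $r'$, the event $F$ is $\{\theta_0<|\Theta|<\pi/2\}$ for some $\theta_0\in[0,\pi/2)$, up to a null set. On this event $\mathrm{sign}(Z_k)=\mathrm{sign}(\Theta+\phi)$. The contributions from $|\Theta|>\phi$ cancel, so
$$\mathbb E\{\mathrm{sign}(Z_k)\mid F,r'\}=\frac{(\phi-\theta_0)_+}{\pi/2-\theta_0}\in\Big[0,\frac{2\phi}{\pi}\Big].$$
This proves the inequality. When $z=\infty$ we have $\theta_0=0$, which gives the identity. ∎

### A.2 Proof of Lemma 2

A tilde marks quantities computed at $(\tilde a,\tilde b)$. Let $B$ be the set of times with $x_t$ between $a$ and $\tilde a$. Let $B'$ be the set with $y_t$ between $b$ and $\tilde b$. There are signs $e_1,e_2$ such that $u_t=e_1$ on $B$, $v_t=e_2$ on $B'$, and
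$$\tilde u=u-2e_11_B,\qquad\tilde v=v-2e_21_{B'} .$$
In particular, $|B|=|U-\tilde U|/2\le h$ and $|B'|=|V-\tilde V|/2\le h$.

Split $B$ at its earliest element $s$. With $I=I(a;s,s)$ and $\tilde I=I(\tilde a;s,s)$, the set $B$ is the disjoint union of $\{s\}$, $I$ and $\tilde I$. If $B$ is empty, take $I=\tilde I=\emptyset$. Split $B'$ in the same way to obtain $J$ and $\tilde J$.

The sign vectors $u-2e_11_I$ and $\tilde u+2e_11_{\tilde I}$ differ in at most one coordinate. So do $v-2e_21_J$ and $\tilde v+2e_21_{\tilde J}$. Hence the two inner products
$$S-2e_1\sum_Iv_t-2e_2\sum_Ju_t+4e_1e_2|I\cap J|,$$
$$\tilde S+2e_1\sum_{\tilde I}\tilde v_t+2e_2\sum_{\tilde J}\tilde u_t+4e_1e_2|\tilde I\cap\tilde J|$$
differ by at most $4$. It follows that
$$|S-\tilde S|\le4+4D+4\tilde D+4\max\{|I\cap J|,|\tilde I\cap\tilde J|\}.\tag{A.1}$$

*The case $\nu=3/2$.* Since $v_t=e_2$ on $J$,
$$2|I\cap J|\le\sum_I(1+e_2v_t)\le|I|+D .$$
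Likewise $2|I\cap J|\le|J|+D$. Adding these gives $4|I\cap J|\le|B|+|B'|+2D$, and in the same way $4|\tilde I\cap\tilde J|\le|B|+|B'|+2\tilde D$. The claim follows from (A.1), because $|B|+|B'|\le(|U|+|V|+|\tilde U|+|\tilde V|)/2$.

*The case $\nu=1$.* We show that
$$|I\cap J|\le G(a)+D+\tilde D.\tag{A.2}$$
This is immediate if $B$ is empty or $s$ has no partner. Otherwise let $s'$ be the first partner of $s$, so that $x_{s'},a,x_s,\tilde a$ are in monotone order. Let $Q$ be the set of $t>s'$ with $x_t$ between $x_{s'}$ and $x_s$. Then
$$Q=I(a;s',s')\cup I(a;s,s')=I(\tilde a;s',s')\setminus I(\tilde a;s,s').$$
The union is disjoint, and the difference is between nested sets. Each of the four strips has at most $2h+|B|\le3h$ elements. Thus $|\sum_Qv_t|\le2D$ and $|\sum_Q\tilde v_t|\le2\tilde D$.

Since $v-\tilde v=2e_21_{B'}$, we obtain $|Q\cap B'|\le D+\tilde D$. All but at most $G(a)$ elements of $I$ lie in $Q$, and $J\subseteq B'$. This proves (A.2). Substituting (A.2) and its counterpart for $\tilde I\cap\tilde J$ into (A.1) completes the proof. ∎

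### A.3 Proof of Theorem 1

Evaluate all quantities at $(a,b)=(m_j,m_k)$. Then $(u_t,v_t)=(\mathrm{sign}\,Z_{tj},\mathrm{sign}\,Z_{tk})$, and these pairs are independent and identically distributed. By Hoeffding's inequality, $(m_j,m_k)$ is admissible except with probability at most $4e^{-h^2/(2n)}$.

*Bound on $D$.* Fix $s\le s'$, and for $t>s'$ let $\iota_t$ be the indicator that $t\in I(m_j;s,s')$. This is the event that $Z_{tj}$ lies between $0$ and an $\mathcal F_{t-1}$-measurable endpoint. By Lemma 1, the mean of $v_t$ given $\mathcal F_{t-1}$ and $\iota_t=1$ is at most $|\tau|$ in absolute value. For $q>0$, Hoeffding's lemma gives
$$\mathbb E\big[\exp\{\pm q\iota_tv_t-(q|\tau|+q^2/2)\iota_t\}\mid\mathcal F_{t-1}\big]\le1 .$$
Iterate over $t$ and apply Markov's inequality with $q=\lambda/(3h)$. This yields
$$\Pr\Big(\sum\iota_t\le3h,\ \Big|\sum\iota_tv_t\Big|>3|\tau|h+\lambda\Big)\le2e^{-\lambda^2/(6h)} .$$
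The two columns have at most $2n^2$ strips in total. Hence $D\le3|\tau|h+\lambda$ except with probability at most $4n^2e^{-\lambda^2/(6h)}$.

*Bound on $G$ in $\mathcal M_{\rm vol}$.* Put $Y_t=\sigma_{tj}Z_{tj}$ and fix $s$. At each $t>s$ with $|Y_t|<|Y_s|$, record heads if $Y_t$ has the sign of $Y_s$, and tails otherwise. Given $\mathcal F_{t-1}$ and $|Y_t|$, the sign of $Y_t$ is fair. The record, continued with independent coins after time $n$, is therefore a sequence of independent fair coins.

Except with probability at most $2^{-\lambda}+e^{-h/6}\le2e^{-\lambda^2/(6h)}$, both of the following hold:

- fewer than $\lambda$ heads precede the first tail;
- at most $2h$ of the first $3h+1$ coins are tails.

Suppose they hold and $|I(m_j;s,s)|\le h$. The heads recorded by time $n$ are exactly the elements of $I(m_j;s,s)$, so at most $2h$ tails are recorded by time $n$. If there are none, then $|I(m_j;s,s)|<\lambda$. Otherwise let $s'$ be the time of the first tail. Every element of $I(m_j;s',s')$ is a tail, so $s'$ is a partner of $s$. In both cases the count associated with $s$ is below $\lambda$. Thus $G(m_j)\le\lambda$ except with probability at most $2ne^{-\lambda^2/(6h)}$.

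*Conclusion.* Let $\omega=0,1/2,1$ for $\nu=1,3/2,3$, respectively. Outside the exceptional events,
$$|n\widehat T^{(\nu)}_{jk}-n\tau|\le|S-n\tau|+\omega|U|+\omega|V|+24|\tau|h+12\lambda+2 .$$
For $\nu<3$ this follows from (3.1). For $\nu=3$, moving to the empirical medians changes at most $(|U|+|V|+2)/2$ signs, and each change moves $S$ by $2$.

The sum of the first three terms is the largest of the eight sums
$$\sum_t\{\pm(u_tv_t-\tau)\pm\omega u_t\pm\omega v_t\}.$$
Their summands are independent, centred and bounded by $4$. Since $u_tv_t$ is uncorrelated with both $u_t$ and $v_t$, each summand has variance at most $1+2\omega^2(1+|\tau|)\le\nu(1+|\tau|)$. Bernstein's inequality completes the proof. ∎

### A.4 Proofs of Corollary 1 and Theorem 2(i)

Write $c_\nu=\pi^{-1}\sqrt{2/\nu}$. Fix $\theta\in(0,1)$ and take $\gamma=2\theta\rho_n/\pi$. Apply Theorem 1 with $\lambda=n\rho_n^{5/4}$. Its last two terms sum to at most $5e^{-n\rho_n^2/2}$ for large $n$, and $c_\nu^2<1/2$. The term added to $\delta$ is $o(|\tau_{jk}|+\rho_n)$, uniformly.

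For a non-edge satisfying Assumption 2, we may take $\delta=(1-o(1))\gamma$. This gives
$$\Pr(|\widehat T^{(\nu)}_{jk}|>\gamma)\le\exp\{-(\theta^2c_\nu^2-o(1))n\rho_n^2\}.\tag{A.3}$$
For an edge, $|\tau_{jk}|-\gamma\ge(1-\theta)|\tau_{jk}|$, so we may take $\delta=(1-\theta-o(1))|\tau_{jk}|$. The denominator in Theorem 1 is then at most $2\nu+9|\tau_{jk}|$. The function $x^2/(2\nu+9x)$ increases for $x>0$, and $|\tau_{jk}|\ge2\rho_n/\pi$. Hence
$$\Pr(|\widehat T^{(\nu)}_{jk}|\le\gamma)\le\exp\{-((1-\theta)^2c_\nu^2-o(1))n\rho_n^2\}.\tag{A.4}$$

For Theorem 2(i), choose $\theta=\sqrt\alpha/(\sqrt\alpha+\sqrt\beta)$. Then $\theta^2c_\nu^2>\alpha$ and $(1-\theta)^2c_\nu^2>\beta$, and a union bound over pairs gives (3.2). The medial correlation is reversible because it does not depend on the order of the rows.

For Corollary 1, choose $\theta=1/2$. The edges are covered by (A.4). A pair with $|\rho_{jk}|\le\rho_n/(2\pi)$ has $|\tau_{jk}|\le\gamma/2$. By Theorem 1 with $\delta=\gamma/4$, it is retained with probability at most $e^{-c'n\rho_n^2}$ for some $c'>0$. A union bound excludes all such pairs. As in Xie et al. (2022), the inequality $\sum_k\rho_{jk}^2\le\Lambda_{\max}(\Sigma)$ leaves at most $4\pi^2\Lambda_{\max}(\Sigma)/\rho_n^2$ other pairs at each node. ∎

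### A.5 Proof of Theorem 2(ii)

#### A.5.1 Reduction to Ranks

We use Ramsey's theorem: for any finite colouring of the subsets of a given size of the positive integers, there are arbitrarily large sets whose subsets of that size all have the same colour. Its use in reducing general algorithms to comparison-based ones follows Moran et al. (1985).

**Lemma 3.** *Fix $n$, $p$, $\varepsilon>0$ and a procedure. There is a procedure $\psi$ that uses only the ranks within columns and has the following property. For every scheme, there is a mixture of laws in $\mathcal M$, with the same Gaussian $Z_t$, under which the output law of the original procedure is within $\varepsilon$ in total variation of the output law of $\psi$ under the scheme. For a symmetric scheme these laws belong to $\mathcal M_{\rm vol}$. If the original procedure is reversible, so is $\psi$.*

*Proof.* For an $n\times p$ integer array $A$, let $\varphi(A)$ be the output law of the procedure after independent $\mathrm{Unif}[0,1/2]$ noise is added to the entries of $A$. Partition the probability laws on edge sets into finitely many cells of total variation diameter at most $\varepsilon/2$.

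Let $O$ be a set of $np$ positive integers, and divide it in increasing order into $p$ blocks of size $n$. For an array of column ranks $\varrho$, let $O_\varrho$ be the array whose $j$th column is the $j$th block, arranged according to $\varrho$. Colour $O$ by the list of cells containing $\varphi(O_\varrho)$, as $\varrho$ ranges over all rank arrays. Choose a set of $2Np$ integers whose $np$-subsets all have the same colour.

Fix one such subset $O^0$ and define $\psi(\varrho)=\varphi(O^0_\varrho)$. This definition preserves reversibility. Divide the $2Np$ integers in increasing order into $p$ blocks of size $2N$. Let $f_j$ be the increasing bijection from $\{\pm1,\dots,\pm N\}$ to the $j$th block. For every output $K$ of a scheme, the law $\varphi((f_j(K_{tj}))_{t,j})$ is within $\varepsilon/2$ of $\psi$ evaluated at the ranks of $K$.

It remains to realize the noisy array. Fix $\Gamma>1$ and $0<\delta<1/2$. For $1\le i\le N$, call $[\Gamma^{3i-1},\Gamma^{3i+1}]$ band $i$, and call its negative band $-i$. Independently of the scheme, draw independent variables $\zeta_{ji}\sim\mathrm{Unif}[0,1/2]$. Let $g_j$ map band $i$ increasingly and affinely onto $f_j(i)+\zeta_{ji}+[0,\delta]$. These image intervals are disjoint and correctly ordered, so $g_j$ extends to an increasing piecewise linear bijection of $\mathbb R$. Set
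$$g_{tj}(z)=g_j(\Gamma^{3w^+_{tj}}z)\ \text{ for }z\ge0,\qquad g_{tj}(z)=g_j(\Gamma^{3w^-_{tj}}z)\ \text{ for }z<0 .$$
For fixed $\zeta$ this defines a law in $\mathcal M$, and a law in $\mathcal M_{\rm vol}$ if the scheme is symmetric.

Suppose that every $|Z_{tj}|$ lies in $[1/\Gamma,\Gamma]$. Then $X_{tj}$ equals $f_j(K_{tj})+\zeta_{j,K_{tj}}$ plus a number in $[0,\delta]$ that does not depend on $\zeta$. Condition on $Z$ and on the randomness of the scheme. The variables $\zeta_{j,K_{tj}}$ are independent uniforms, because the entries of each column of $K$ are distinct. Removing the small shifts therefore changes the law of $X$ by at most $2np\delta$ in total variation. Choose $\Gamma$ and $\delta$ so that this bound, plus the probability that some $|Z_{tj}|\notin[1/\Gamma,\Gamma]$, is at most $\varepsilon/2$. ∎

#### A.5.2 Testing the Labels

The next lemma is the usual exponential tilting argument (Chernoff, 1952).

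**Lemma 4.** *Fix $\theta\in(0,1)$ and a pair $P_0,P_1$ from Table 2. Every test of $P_0^n$ against $P_1^n$ has either type I error at least $\exp\{-(\theta^2c_\nu^2+o(1))n\rho_n^2\}$, or type II error at least $\exp\{-((1-\theta)^2c_\nu^2+o(1))n\rho_n^2\}$. The $o(1)$ terms do not depend on the test.*

*Proof.* Let $\ell=P_1/P_0=1+O(\tau)$, and let $P_\theta$ be proportional to $\ell^\theta P_0$. Taylor expansion gives
$$\log\mathbb E_0\ell^\theta=\tfrac12\theta(\theta-1)\chi^2+O(\tau^3),\qquad\mathbb E_\theta\log\ell=(\theta-\tfrac12)\chi^2+O(\tau^3).$$
The variance of $\log\ell$ is $O(\tau^2)$, and $n\tau^2\to\infty$. By Chebyshev's inequality, on an event of $P_\theta^n$-probability tending to one,
$$\log\frac{P_0^n}{P_\theta^n}=-\{\theta^2+o(1)\}\frac{n\chi^2}2,\qquad\log\frac{P_1^n}{P_\theta^n}=-\{(1-\theta)^2+o(1)\}\frac{n\chi^2}2 .$$
Under $P_\theta^n$, one of the two decisions has probability at least $1/2$. Intersect that decision with the event above, and change measure to the hypothesis under which it is wrong. Finally, $\chi^2/2=(1+o(1))c_\nu^2\rho_n^2$ by (4.2). ∎

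#### A.5.3 Completion of the Proof

Given a procedure in the chosen class, obtain $\psi$ from Lemma 3 with $\varepsilon=e^{-n}$. Generate the first two columns by the schemes in Table 2 for the relevant $\nu$. Let the other latent coordinates be independent, and in each of those columns take $w^+=w^-$ to be an independent uniform permutation of $1,\dots,n$. Their ranks are uniform and independent of the first two columns. The schemes are symmetric when $\nu=1$ or $\nu=3$, as $\mathcal M_{\rm vol}$ requires.

Define a test of $P_0^n$ against $P_1^n$ as follows. Convert the labels to ranks by $\Pi$, append $p-2$ columns of independent uniform ranks, and reject if $\psi$ retains $(1,2)$.

For Schemes A and C, the rejection probability equals the probability that $\psi$ retains $(1,2)$ under the scheme. The same is true for Scheme B, which is used only when $\psi$ is reversible. Indeed, reversing time makes its ranks follow $\Pi$, and changes neither the law of the labels nor that of the other columns.

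Take $\theta=\sqrt\alpha/(\sqrt\alpha+\sqrt\beta)$. Now $\theta^2c_\nu^2<\alpha$ and $(1-\theta)^2c_\nu^2<\beta$. By Lemmas 3 and 4, for all large $n$ the original procedure violates (3.2) under one of the two mixtures. It therefore violates (3.2) under some law in that mixture. ∎

### A.6 Proof of Corollary 2

For (i), there are at most $p^2$ non-edges and at most $p\Lambda_{\max}(\Sigma)/\rho_n^2=p^{1+o(1)}$ edges. The condition on $c$ says that $c_\nu\sqrt c>1+\sqrt2$. We can therefore choose $\theta$ with $\theta^2c_\nu^2c>2$ and $(1-\theta)^2c_\nu^2c>1$. Now sum (A.3) over the non-edges and (A.4) over the edges. Neither bound used a condition on $p$.

For (ii), divide the coordinates into $\lfloor p/2\rfloor$ disjoint pairs, treating any remaining coordinate as in Section A.5.3. Independently for each pair, choose one of the two schemes with $\nu=3/2$ by a fair coin, and run the schemes independently. Every resulting $\Sigma$ satisfies the assumptions for large $n$.

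By Lemma 4 with $\theta=1/2$, the Bayes error for one pair, given its labels, is
$$b_n\ge\exp\{-(1+o(1))n\rho_n^2/(3\pi^2)\}=p^{-c/(3\pi^2)+o(1)} .$$
The posterior factorizes over pairs, and their ranks are functions of their labels. Hence any rank procedure recovers $\mathcal E$ with average probability at most $(1-b_n)^{\lfloor p/2\rfloor}$, which tends to zero when $c<3\pi^2$. Lemma 3 transfers this bound to all procedures. ∎

### A.7 Proof of Proposition 1

Let $z_t=\mathrm{sign}(Z_{t1}Z_{t2})$ and $\sigma_t=\Gamma^{3w_t}$, with $w_t$ from (4.1). Choose $\Gamma$ so that all $|Z_{t1}|$ and $|Z_{t2}|$ lie in $[1/\Gamma,\Gamma]$ with probability at least $1-1/n$. On this event, the observation with the larger volatility decides each comparison. Thus
$$\widehat\tau_{12}=\binom n2^{-1}\sum_{s<t}\{z_s1(d_s=-1)+z_t1(d_s=1)\}.$$
We choose $d_s$ using only $z_s$ and a fresh coin. Terms with disjoint indices are then independent, so the right side has variance $O(1/n)$.

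For (i), $\mathbb Ez_t=1/3$ and $\Pr(z_t=-1)=1/3$. When $z_s=-1$, set $d_s=-1$ with probability $3/4$. In all other cases set $d_s=1$. Each term has mean $-1/4+(3/4)(1/3)=0$. For (ii), set $d_s=-z_s$, so that each term has mean $1/2$. ∎
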